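# Exact Distillation of a ReLU Network from a Teacher with a Constant Error Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A student trained by distillation pays for every soft label and may inherit the teacher's mistakes. Robust active distillation models these mistakes as adversarial, but its guarantees concern a surrogate gain rather than the trained student. We prove a guarantee for the student itself. Suppose that the ground truth is a non-degenerate one-hidden-layer ReLU network with $k$ neurons in dimension $d$. The teacher is arbitrary on a small constant fraction of the noise-augmented data and accurate elsewhere. We give a polynomial-time algorithm that recovers every neuron from one batch of $\widetilde O(kd)$ queries. The tolerated error rate does not depend on $k$ or $d$, and the width may be exponential in the dimension. Matching lower bounds show that the error rate is optimal up to a constant factor and that the number of queries is optimal up to logarithmic factors.

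## 1 Introduction

Knowledge distillation trains a small student on the soft labels of a large teacher (Hinton et al., 2015). These labels are expensive, and some are wrong. Baykal et al. (2023) observed that the two difficulties interact, because the teacher tends to fail on the most informative points. They formulated a game in which the learner chooses a sampling distribution and an adversary then places a bounded number of teacher mistakes. They solved it for an additive gain and left the effect on the student's test accuracy open.

We study the question behind their game. Can an efficient algorithm, using few queries, produce a neural student that inherits none of the teacher's mistakes?

For hard labels and general hypothesis classes this is impossible: the optimal error under an adversarial error rate $\eta$ is $\eta$ (Blanc, 2026). The active learner of Price and Zhou (2023) reaches error $O(\eta)$ with nearly the fewest queries, but it enumerates the hypothesis class.

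Real-valued answers carry more information. One-hidden-layer ReLU networks can be learned in polynomial time from an *exact* oracle (Milli et al., 2019; Chen et al., 2021; Daniely and Granot, 2023; see also Carlini et al., 2020). Liu (2025) treats general activations with separated directions, provided that *every* answer has inverse-polynomial error. Robust polynomial-time algorithms are known for a single neuron (Diakonikolas et al., 2021, 2026). For $k$ neurons with arbitrary signs, the agnostic query learner of Diakonikolas et al. (2023) takes time $\mathrm{poly}(d)2^{\mathrm{poly}(k/\varepsilon)}$. It competes with the best squared-loss fit to the teacher, and that fit moves with the mistakes.

As far as we know, no earlier polynomial-time algorithm recovers a network of growing width under a constant rate of adversarial errors. This paper contributes:

1. A polynomial-time algorithm that does so with one batch of queries (Theorem 1).
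2. A guarantee of zero test error when the teacher's correct answers are exact (Corollary 2).
3. Lower bounds that determine the breakdown point up to a constant factor and, for well-conditioned networks, the query complexity up to logarithms (Theorem 3).

## 2 Problem Statement

### 2.1 Active Distillation

We are given an arbitrary pool of $n$ unlabeled points in $\mathbb R^d$. Let $\mathcal D$ be the law of $v+u$, where $v$ is a uniform pool point and $u\sim N(0,I)$. The scale of the augmentation noise is thus our unit of length. The pool $\{0\}$ gives standard Gaussian data.

Write $\bar x=(x,1)$. A *neuron* is a function $\nu(x)=\zeta|\langle a,\bar x\rangle|$, where $\zeta=\pm1$, $a=(w,b)$ and $w\ne0$. Since $2\,\mathrm{ReLU}(z)=z+|z|$, every one-hidden-layer ReLU network has the form
$$g(x)=\langle a_0,\bar x\rangle+\sum_i\nu_i(x),\qquad \nu_i(x)=\zeta_i|\langle a_i,\bar x\rangle| .$$
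We take $g$ to be the ground-truth logit and call the $\nu_i$ *true* neurons. We use three quantities.

- The *angle* $\angle(\nu,\nu')\in[0,\pi/2]$ is the angle between the lines spanned by $w$ and $w'$.
- The *distance* $\mathrm{dist}(\nu,\nu')$ is $\min_\pm\|a\pm a'\|$ if $\zeta=\zeta'$, and $\infty$ otherwise.
- The *boundary mass* is $s(\nu)=\mathbb E_v\, e^{-\rho(v)^2/2}$, where $\rho(v)=\langle a,\bar v\rangle/\|w\|$. It measures how much of the pool lies near the neuron's hyperplane.

Fix $\theta,s\in(0,1]$ and $B\ge1$, and assume that pool points have norm at most $B$. We call $g$ *regular* if it has at most $k$ neurons, their pairwise angles are at least $\theta$, and each has $s(\nu_i)\ge s$ and $\|w_i\|\ge1/B$. Put
$$L=\sqrt{\ln(e/s)},\qquad \Delta=s\min\{\theta,1/L\}.$$

An *$(\eta,\varepsilon)$-teacher* is any measurable $f:\mathbb R^d\to\mathbb R$ with
$$\Pr_{x\sim\mathcal D}\big[|f(x)-g(x)|>\varepsilon\big]\le\eta .$$
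As in the game of Baykal et al., the adversary who chooses $f$ knows our algorithm but not its random draws. Our model differs from theirs in two ways. We query perturbed pool points, and a correct answer must have the right logit up to $\varepsilon$, not just the right class. Real arithmetic, elementary functions and Gaussian draws have unit cost.

### 2.2 Research Gap

Extraction algorithms read off a neuron by comparing the affine pieces of $g$ on the two sides of its hyperplane. With $k$ hyperplanes, the two points must typically be within about $1/k$ of that hyperplane to avoid crossing another. An adversary can corrupt this whole slab at a cost of about $1/k$. With budget $\eta$ it can hide about $\eta k$ neurons, replace them by near copies, or plant fake ones. Repeating the measurement does not help.

## 3 Robust Distillation by Peeling

### 3.1 Background

Let $J_\nu(x)=\zeta\,\mathrm{sign}(\langle a,\bar x\rangle)\,a$ and $J(x)=a_0+\sum_iJ_{\nu_i}(x)$. The vector $J(x)$ describes the affine piece of $g$ at $x$. Section 3.3 defines an estimate $\hat J(x)$ computed from teacher queries.

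A *pair at scale $t$* is
$$x=v+u\cos t-z\sin t,\qquad y=v+u\cos t+z\sin t,$$
where $v$ is a uniform pool point and $u,z\sim N(0,I)$ are independent. Both points have law $\mathcal D$, so the adversary gains nothing by targeting them. The information lies in their correlation.

The pair *crosses* $\nu$ if $\langle a,\bar x\rangle\langle a,\bar y\rangle<0$. Call this event $X_\nu$ and its probability $p_t(\nu)$. The *jump* $D_\nu$ is $J_\nu(y)$ if $\nu$ is crossed, and $0$ otherwise. Almost surely,
$$\tfrac12\big(J(y)-J(x)\big)=\sum_iD_{\nu_i}.$$
We observe $\hat D=\tfrac12(\hat J(y)-\hat J(x))$.

### 3.2 Our Approach

We first learn most of the neurons at a small scale and subtract them. The remaining hyperplanes are sparser, so we can double the scale. Hiding a neuron then costs the adversary twice as much. We continue until it cannot afford to hide any.

This schedule is borrowed from sparse recovery (Gilbert et al., 2010; Hassanieh et al., 2012). Revising earlier decisions by majority vote resembles expander decoding (Sipser and Spielman, 1996). Reading a neuron from a jump is standard in the extraction work cited above. The new ingredients are a bound on how many hyperplanes an adversary can cover at once and a test that repairs planted near copies.

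Call $\nu$ *admissible* if $s(\nu)\ge s/2$ and $\|w\|\ge1/(2B)$. The student $S$ is always a set of admissible neurons with pairwise angles at least $\theta/4$. Let $S_\nu$ consist of the members of $S$ at angle less than $\theta/8$ from $\nu$; there is at most one. On a pair, define the residual
$$r_\nu=\hat D-\sum_{\mu\in S\setminus S_\nu}D_\mu .$$

**Algorithm 1 (Peel).** Start with $S=\emptyset$. For $j=0,\dots,T-1$:

1. **Sample.** Draw $N_j$ proposal pairs and $N_j$ test pairs, independently, at scale $t_j$.
2. **Propose.** The members of $S$ are the *old* candidates. For each proposal pair and each $S'\subseteq S$ omitting at most one member, form $r=\hat D-\sum_{\mu\in S'}D_\mu$. Add the two neurons $\pm|\langle r,\bar x\rangle|$ as candidates if they are admissible.
3. **Test.** Confirm a candidate $\nu$ if $\|r_\nu-D_\nu\|\le\tau_j$ on more than half of the test pairs that cross it.
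4. **Select.** Give a confirmed candidate priority $s(\nu)$, or $4s(\nu)$ if it is old. In decreasing priority, keep each one unless it is *blocked* by a kept neuron at angle less than $\theta/4$. The kept neurons form the new $S$. Abort if $|S|>13k/s$.

Finally, let $\hat a_0$ be the coordinatewise median of $\hat J(x)-\sum_{\mu\in S}J_\mu(x)$ over fresh points $x\sim\mathcal D$. Return $\hat g(x)=\langle\hat a_0,\bar x\rangle+\sum_{\mu\in S}\mu(x)$.

**Theorem 1.** *There are absolute constants $c,C>0$ for which the following holds. Let $g$ be regular and put $M=2kdB/\Delta$. Let $f$ be an $(\eta,\varepsilon)$-teacher with*
$$\eta\le c\Delta,\qquad 0\le\varepsilon\le M^{-C}.$$
*Given the pool, $k,\theta,s,B,\varepsilon$ and $\beta\in(0,1)$, Peel makes one non-adaptive batch of*
$$O\!\Big(\frac{kd}{s\Delta}\log^2\frac{2kd}{\Delta\beta}\Big)$$
*queries and runs in time $\mathrm{poly}(n,k,d,1/\Delta,\log(1/\beta))$. With probability at least $1-\beta$, the neurons of $\hat g$ correspond one-to-one to those of $g$, each within distance $M^C\varepsilon$, and*
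$$|\hat g(x)-g(x)|\le M^C\varepsilon\|\bar x\|\qquad\text{for all }x\in\mathbb R^d .$$

*Proof sketch.* Crossings of separated hyperplanes satisfy $\Pr[X_\nu\cap X_{\nu'}]=O(1/\Delta)\,p_t(\nu)p_t(\nu')$. This has two consequences. First, if the student's wrong and missing neurons have total crossing probability a small multiple of $\Delta$, they rarely interfere with a test. Second, any separated family of neurons whose tests the adversary controls has total crossing probability $O(\eta)$. One round therefore halves our bound on the student's defects, which pays for doubling $t$. At the last scale a single defect would exceed that bound. The full proof is in Appendix A.1. ∎

### 3.3 Implementation Details

**Parameters.** Set
$$\kappa=\frac{500}{\Delta},\quad \delta=\frac1{64\kappa},\quad \eta_0=10^{-6}\delta,\quad h=\frac{\eta_0}{k+d},\quad R=B+\sqrt{d/\eta_0},$$
$$\varepsilon_1=\frac{9(R+1)\sqrt d\,\varepsilon}{h},\quad T=\Big\lceil\log_2\frac{12k}{s}\Big\rceil,\quad t_j=2^{j-T}\frac{12\delta}{s},\quad \tau_j=8\cdot16^j\varepsilon_1 .$$
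Let $\Lambda=\ln(2k/(\Delta\beta))$ and $N_j=\lceil C_0\Lambda/(t_js)\rceil$, for a large absolute constant $C_0$. The final median uses $\lceil C_0\Lambda\rceil$ points. The constant $c$ is defined by $c\Delta=\eta_0$.

**Local pieces.** We use self-correction in the style of Blum et al. (1993). For $l\le d$, let $\mathbf e_l$ be the $l$th basis vector. Define $\hat J_l(x)$ as the median of $O(\log(d/\eta_0))$ independent quotients
$$\frac{f(x+hq+\frac h4\mathbf e_l)-f(x+hq)}{h/4},\qquad q\sim N(0,I).$$
Set $\hat J_{d+1}(x)=f(x)-\sum_{l\le d}\hat J_l(x)x_l$. No query location depends on an answer, so all rounds can be queried in one batch.

## 4 Results

### 4.1 Test Accuracy

**Corollary 2.** *Suppose that the pool satisfies $\mathbb E\,vv^\top\preceq I$, that every hyperplane of $g$ is within distance $1$ of the origin, and that their unit normals have pairwise inner products in $[-1/2,1/2]$. There is an absolute constant $c'>0$ such that, if $\Pr_{\mathcal D}[f\neq g]\le c'$, Peel returns $\hat g=g$ with probability at least $1-\beta$ from $O(kd\log^2(2kd/\beta))$ queries.*

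*Proof.* Take $\theta=1$. Each neuron has $\mathbb E\rho(v)^2\le4$, so Jensen's inequality allows $s=e^{-2}$. Apply Theorem 1 with $\varepsilon=0$. ∎

The student then has zero error on every test distribution, although the teacher has a constant error rate. Random normals meet the condition with high probability for $k$ up to $e^{\Omega(d)}$.

With $K$ classes, the teacher's soft label determines the differences of its logits. If each true difference is regular, the same batch of queries serves all of them, with $\beta$ replaced by $\beta/K$.

### 4.2 Optimality

**Theorem 3.**

*(a) Let $d\ge2$, $k\ge3$, $B\geq 1$ and $\theta,s\in(0,1]$, and take the pool $\{0\}$. Two regular networks with different numbers of neurons have a common $(\Delta,0)$-teacher. Hence no algorithm recovers both with probability greater than $1/2$.*

*(b) Fix $a_0$ and the signs $\zeta_i$, and let $f=g$. For almost every $(a_1,\dots,a_k)$, an adaptive algorithm that makes fewer than $k(d+1)$ queries recovers the neurons exactly with probability zero.*

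The proof is in Appendix A.2. Thus the largest error rate that permits recovery of all regular networks is $\Theta(\Delta)$, and a polynomial-time algorithm attains this order.

## 5 Conclusion

A one-hidden-layer student can remove a constant rate of adversarial teacher mistakes, using a number of queries nearly linear in its number of parameters. The method keeps each query close to the augmented data in distribution and chooses only how the queries are correlated.

**Limitations and future work.** The constant $c$ is very small and has not been optimized. The teacher must be accurate to inverse-polynomial precision where it is correct. We do not treat deeper networks or queries restricted to the unperturbed pool. Without regularity, exact recovery can be impossible, and we do not know whether error $O(\eta)$ is then achievable in polynomial time.

## Reproducibility Statement

Sections 3.2 and 3.3 specify the algorithm, and Appendix A contains complete proofs. The paper reports no experiments.

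## References

- C. Baykal, K. Trinh, F. Iliopoulos, G. Menghani, E. Vee. Robust active distillation. ICLR, 2023.
- G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.
- M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. JCSS, 1993.
- N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO, 2020.
- S. Chen, A. Klivans, R. Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727, 2021.
- A. Daniely, E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. ICLR, 2023.
- I. Diakonikolas, J. H. Park, C. Tzamos. ReLU regression with Massart noise. NeurIPS, 2021.
- I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616, 2023.
- I. Diakonikolas, D. Kane, M. Ma. Robust regression of general ReLUs with queries. arXiv:2606.11130, 2026.
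- A. Gilbert, Y. Li, E. Porat, M. Strauss. Approximate sparse recovery: optimizing time and measurements. STOC, 2010.
- H. Hassanieh, P. Indyk, D. Katabi, E. Price. Nearly optimal sparse Fourier transform. STOC, 2012.
- G. Hinton, O. Vinyals, J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- A. Liu. Provably extracting the features from a general superposition. arXiv:2512.15987, 2025.
- S. Milli, L. Schmidt, A. Dragan, M. Hardt. Model reconstruction from model explanations. FAT\*, 2019.
- D. Owen. Tables for computing bivariate normal probabilities. Ann. Math. Statist., 1956.
- E. Price, Y. Zhou. A competitive algorithm for agnostic active learning. NeurIPS, 2023.
- M. Sipser, D. Spielman. Expander codes. IEEE Trans. Inf. Theory, 1996.

## Appendix A: Proofs and Additional Analysis

### A.1 Proof of Theorem 1

Put $\gamma=\eta_0/(kB(R+1))$. For $0\le j\le T$, the parameters satisfy
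$$\frac{\delta}{2k}\le t_0\le\frac\delta k,\qquad t_j\le\frac1{2L},\qquad \gamma B^2\le10^{-10}\theta s,\qquad 2\tau_j\le\gamma. \tag{1}$$
The last inequality holds for large $C$, because $16^T\le(24k/s)^4$ gives $\tau_T\le M^{O(1)}\varepsilon$, while $\gamma\ge M^{-O(1)}$.

A point $x$, together with its estimate, is *clean* if $\|\hat J(x)-J(x)\|\le\varepsilon_1$ and $|\nu_i(x)|>\gamma\|\bar x\|$ for all $i$. A pair is clean if both of its points are. Let $\mathcal E$ be the event that a pair is not clean.

We state four claims, deduce the theorem, and then prove the claims.

**Claim 4 (crossings).** *Let $0<t\le1/(2L)$, and let $\nu,\nu'$ be admissible. Then*
$$ts(\nu)/3\le p_t(\nu)\le ts(\nu),\qquad p_{2t}(\nu)\le2p_t(\nu).$$
*If $\angle(\nu,\nu')\ge\theta/8$, then $\Pr[X_\nu\cap X_{\nu'}]\le\kappa\,p_t(\nu)p_t(\nu')$.*

**Claim 5 (local pieces).** *A point $x\sim\mathcal D$ is clean with probability at least $1-24\eta_0$. Hence $\Pr[\mathcal E]\le48\eta_0$ at every scale.*

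**Claim 6 (nearby neurons).**

*(a) If $\mathrm{dist}(\nu,\nu_i)\le\gamma$, then $\nu$ is admissible, $\angle(\nu,\nu_i)<\theta/16$, and $\frac12\le s(\nu)/s(\nu_i)\le\frac32$. At a clean point, $\|J_\nu-J_{\nu_i}\|\le\mathrm{dist}(\nu,\nu_i)$. On a clean pair, $\|D_\nu-D_{\nu_i}\|\le\mathrm{dist}(\nu,\nu_i)\mathbf 1_{X_{\nu_i}}$.*

*(b) If a clean pair crosses an admissible $\nu$ and $\|D_\nu-D_{\nu_i}\|\le\gamma$, then $\mathrm{dist}(\nu,\nu_i)\le\|D_\nu-D_{\nu_i}\|$.*

Given a student $S$, the *match* of $\nu_i$ is a member of $S$ within distance $\gamma$ of it. By Claim 6(a), each true neuron has at most one match, and no member of $S$ matches two true neurons. Let $e_i$ be the distance from $\nu_i$ to its match, or $\infty$ if there is none. Members of $S$ that match nothing are *spurious*.

Write $[e]_\tau=\min\{1,e/\tau\}$, with $[e]_0=\mathbf 1\{e>0\}$. Our potential is
$$\Phi(S,t,\tau)=\sum_ip_t(\nu_i)[e_i]_\tau+\sum_{\mu\text{ spurious}}p_t(\mu).$$
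If $\Phi(S,t_j,\tau_j)\le\delta$, then $|S|\le13k/s$, since each spurious neuron contributes at least $t_0s/6\ge\delta s/(12k)$.

**Claim 7 (one round).** *If $\Phi(S,t_j,\tau_j)\le\delta$ at the start of round $j$, then with probability at least $1-\beta/(2T)$ the new student $S^+$ satisfies $\Phi(S^+,t_{j+1},\tau_{j+1})\le\delta$.*

**Deduction of the theorem.** Initially $\Phi\le kt_0\le\delta$. By Claim 7, with probability at least $1-\beta/2$ the algorithm never aborts and ends with $\Phi(S,t_T,\tau_T)\le\delta$. Every admissible neuron has $p_{t_T}\ge t_Ts/6=2\delta$. So the final student has no spurious neuron, and every $e_i$ is at most $\tau_T$.

At a clean point, $\hat J(x)-\sum_{\mu\in S}J_\mu(x)$ is then within $\varepsilon_1+k\tau_T$ of $a_0$. With probability at least $1-\beta/2$, more than half of the final points are clean. In that case $\|\hat a_0-a_0\|\le\sqrt{d+1}\,(\varepsilon_1+k\tau_T)$. All parameter errors are therefore $M^{O(1)}\varepsilon$, which gives the bound on $|\hat g-g|$.

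The scales grow geometrically, so $\sum_jN_j=O(k\Lambda/(s\Delta))$. Each point costs $O(d\log(d/\eta_0))$ queries, which gives the query bound. Each round has polynomially many candidates, and a boundary mass takes $O(nd)$ operations to compute. This gives the running time. ∎

**Proof of Claim 4.** Normalize $\|w\|=1$ and condition on $v$. Put $\rho=\rho(v)$, $U=\langle w,u\rangle$ and $Z=\langle w,z\rangle$. The pair crosses $\nu$ when the two numbers $V_\pm=\rho+U\cos t\pm Z\sin t$ have opposite signs. For $t\le\pi/2$ we have the classical identity (cf. Owen, 1956)
$$\Pr[V_+V_-<0]=\frac2\pi\int_0^t\exp\Big(-\frac{\rho^2}{2\cos^2\omega}\Big)d\omega . \tag{2}$$

To verify it, assume $\rho\le0$ by symmetry and write $(U,Z)=r(\cos\psi,\sin\psi)$. Given $r$, we need exactly one of $\psi\pm t$ to lie in an arc of half-length $\alpha=\arccos\min\{1,|\rho|/r\}$. This has probability $\frac2\pi\min\{t,\alpha\}$. Since $\Pr[\alpha>\omega]$ is the integrand, (2) follows.

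The integrand is nonincreasing in $\omega$, so $p_{2t}\le2p_t$ and $p_t(\nu)\le ts(\nu)$. For the lower bound, average (2) over $v$ and apply Jensen's inequality:
$$p_t(\nu)\ge\tfrac2\pi\, t\,s(\nu)^{1+\tan^2t}\ge ts(\nu)/3 .$$
The last step uses $\tan t\le1.1t\le0.55/L$ and $\ln(1/s(\nu))\le L^2$.

Now let $\vartheta=\angle(\nu,\nu')$, and define $U',Z'$ for $\nu'$ in the same way. Given $(v,z,U)$, the event $X_\nu$ is determined and $U'$ is Gaussian with variance $\sin^2\vartheta$. The event $X_{\nu'}$ confines $U'$ to an interval of length $2|Z'|\tan t$. Therefore
$$\Pr[X_\nu\cap X_{\nu'}]\le\frac{2\tan t}{\sqrt{2\pi}\sin\vartheta}\,\mathbb E\big[|Z'|\mathbf 1_{X_\nu}\big].$$

Write $Z'=\pm Z\cos\vartheta+Z''\sin\vartheta$, where $Z''$ is a standard Gaussian independent of $(v,U,Z)$. The expectation above is then at most $\mathbb E[|Z|\mathbf 1_{X_\nu}]+p_t(\nu)$. Almost surely $|Z|\mathbf 1_{X_\nu}=Z(\mathbf 1_{V_+>0}-\mathbf 1_{V_->0})$, and
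$$\mathbb E[Z\mathbf 1_{V_\pm>0}\mid v]=\pm\sin t\;e^{-\rho^2/2}/\sqrt{2\pi}.$$
So the expectation is at most $2ts(\nu)$. Since $\sin\vartheta\ge2\vartheta/\pi$, we obtain $\Pr[X_\nu\cap X_{\nu'}]\le3t^2s(\nu)/\vartheta$.

Finally, substitute $ts(\nu)\le3p_t(\nu)$, $t\le6p_t(\nu')/s$ and $\vartheta\ge\theta/8$. The resulting coefficient is $432/(\theta s)\le\kappa$. ∎

**Proof of Claim 5.** Say that $x'$ is *bad for $x$* if $|f(x')-g(x')|>\varepsilon$ or $g(x')\ne\langle J(x),\bar x'\rangle$. Let $x\sim\mathcal D$ and $x'=x+hq$.

By Pinsker's inequality, the law of $x'$ is within $h^2\sqrt d\le hd$ of $\mathcal D$ in total variation. Every unit projection of $\mathcal D$ has density at most $1/\sqrt{2\pi}$, so a fixed hyperplane separates $x$ from $x'$ with probability at most $h$. Hence $x'$ is bad with probability at most $\eta_0+hd+hk=2\eta_0$. By Markov's inequality, outside a set of $x$ of probability $20\eta_0$, the conditional probability that $x'$ is bad is at most $0.1$.

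Fix such an $x$. Shifting $q$ by $\mathbf e_l/4$ changes its law by at most $0.1$ in total variation. So with probability at least $0.7$, neither point of a quotient is bad, and the quotient is within $8\varepsilon/h$ of $J_l(x)$. By Hoeffding's inequality, all $d$ medians have this accuracy except with probability $\eta_0$.

Each of the following three conditions also fails with probability at most $\eta_0$:

- $|f(x)-g(x)|\le\varepsilon$, by the assumption on the teacher;
- $\|x\|\le R$, by Markov's inequality;
- $|\nu_i(x)|>\gamma(R+1)$ for all $i$, by the density bound and $\|w_i\|\ge1/B$.

When none of these failures occurs, $\|\hat J(x)-J(x)\|\le\varepsilon+8(R+1)\sqrt d\,\varepsilon/h\le\varepsilon_1$, and $x$ is clean. ∎

**Proof of Claim 6.** (a) Choose the sign of $a$ so that $\|a-a_i\|=\mathrm{dist}(\nu,\nu_i)$. Then $\|w\|/\|w_i\|\in[1-\gamma B,1+\gamma B]$ and $\sin\angle(\nu,\nu_i)\le\gamma B$.

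The signed distances of a pool point to the two hyperplanes satisfy $\rho=\lambda\rho_i+\xi$, where $\lambda=\|w_i\|/\|w\|$, $|\ln\lambda|\le2\gamma B$ and $|\xi|\le4\gamma B^2$. The function $e^{-\rho^2/2}$ is $1$-Lipschitz both in $\rho$ and in $\ln|\rho|$. Hence $|s(\nu)-s(\nu_i)|\le6\gamma B^2$. Together with (1), this proves the first three assertions.

At a clean point, $\langle a,\bar x\rangle$ and $\langle a_i,\bar x\rangle$ have the same sign. This proves the other two.

(b) Since $\|D_\nu\|\ge1/(2B)>\gamma$, the pair also crosses $\nu_i$. Taking inner products with $\bar y$ gives $|\nu(y)-\nu_i(y)|\le\gamma\|\bar y\|<|\nu_i(y)|$, so $\zeta=\zeta_i$. The conclusion follows from $D_\nu=\pm a$ and $D_{\nu_i}=\pm a_i$. ∎

**Proof of Claim 7.** Write $t=t_j$, $\tau=\tau_j$ and $p=p_t$. Call an admissible neuron *masked* if $\Pr[\mathcal E\mid X_\nu]>1/8$ for a fresh pair at scale $t$.

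*Step 1: few neurons can be masked.* Let $F$ be any finite family of masked neurons with pairwise angles at least $\theta/8$. Put $P=\sum_{\nu\in F}p(\nu)$ and $W=\sum_{\nu\in F}\mathbf 1_{X_\nu}$. Cauchy–Schwarz and Claim 4 give
$$(P/8)^2\le\big(\mathbb E[W\mathbf 1_{\mathcal E}]\big)^2\le\Pr[\mathcal E]\,(P+\kappa P^2).$$
By Claim 5, $\kappa\Pr[\mathcal E]\le1/128$. Rearranging,
$$\sum_{\nu\in F}p(\nu)\le128\Pr[\mathcal E]. \tag{3}$$
This is a deterministic statement about every such $F$, so it also applies to families that depend on our samples.

*Step 2: other neurons rarely interfere.* For an admissible $\nu$, define
$$I_\nu=\sum_{i:\ \angle(\nu,\nu_i)\ge\theta/2}[e_i]_\tau\mathbf 1_{X_{\nu_i}}+\sum_{\mu\text{ spurious},\ \mu\notin S_\nu}\mathbf 1_{X_\mu}.$$
Claim 4 gives $\mathbb E[I_\nu\mid X_\nu]\le\kappa\Phi\le1/64$. Call a pair *quiet for $\nu$* if it is clean and $I_\nu\le1/8$. By Markov's inequality, every unmasked $\nu$ satisfies
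$$\Pr[\text{quiet for }\nu\mid X_\nu]\ge3/4. \tag{4}$$

*Step 3: quiet pairs vote correctly.* At most one true neuron $\nu_i$ has angle less than $\theta/2$ from $\nu$. Define
$$Y=\begin{cases}0&\text{if there is no such neuron},\\ D_{\nu_i}-D_\mu&\text{if it has a match }\mu\notin S_\nu,\\ D_{\nu_i}&\text{otherwise.}\end{cases}$$

Consider a pair that is quiet for $\nu$. It crosses no spurious neuron outside $S_\nu$. For a true neuron $\nu_l$ at angle at least $\theta/2$ from $\nu$, any match lies outside $S_\nu$ and is therefore subtracted in $r_\nu$. We apply Claim 6(a) to each such $\nu_l$.

- If $\nu_l$ is not crossed, it and its match contribute nothing to $r_\nu$.
- If $\nu_l$ is crossed, then $[e_l]_\tau\le1/8$. So it has a match, and together they contribute a vector of norm at most $e_l=\tau[e_l]_\tau$.

Consequently,
$$\|r_\nu-Y\|\le\varepsilon_1+\tau I_\nu\le\tau/4. \tag{5}$$
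On a quiet pair that crosses $\nu$, this has two consequences.

(i) *If $\mathrm{dist}(\nu,\nu_i)\le\tau/2$, then $\|r_\nu-D_{\nu_i}\|\le\tau/4$ and $\|r_\nu-D_\nu\|\le\tau$.* Indeed, any match of $\nu_i$ lies in $S_\nu$ by Claim 6(a), so $Y=D_{\nu_i}$. Now apply (5) and Claim 6(a).

(ii) *If $\|r_\nu-D_\nu\|\le\tau$, then $\nu$ is within distance $2\tau$ of a true neuron.* Indeed, $\|Y-D_\nu\|\le2\tau\le\gamma$. In the first two cases of the definition, $\|Y\|\le\gamma$, which contradicts $\|D_\nu\|\ge1/(2B)$. So $Y=D_{\nu_i}$, and Claim 6(b) applies.

*Step 4: the samples are representative.* Every admissible neuron has $N_jp(\nu)\ge C_0\Lambda/6$. There are at most $(2N_j+1)(13k/s+1)$ candidates, and they are independent of the test pairs. By (4), Chernoff bounds and a union bound, for large $C_0$ the following hold with probability at least $1-\beta/(2T)$:

- each unmasked true neuron is crossed by a proposal pair that is quiet for it;
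- for each unmasked candidate, more than half of the test pairs that cross it are quiet for it.

Assume both. Applying (i) with $\nu=\nu_i$ shows that every unmasked true neuron has a candidate within distance $\tau/4$. By (i), an unmasked candidate within $\tau/2$ of a true neuron is confirmed. By (ii), an unmasked confirmed candidate is within $2\tau$ of a true neuron.

*Step 5: every failure has a masked witness.* Let $e_i^+$ be the errors of $S^+$. Call $i$ *settled* if $e_i^+\le4\tau[e_i]_\tau$. We show that each unsettled $i$ has a masked *witness* $\mu$ with
$$\angle(\mu,\nu_i)<5\theta/16,\qquad s(\mu)\ge s(\nu_i)/8. \tag{6}$$

If $\nu_i$ is masked, it is its own witness. Otherwise choose a candidate $\pi$ as follows. If $e_i\le\tau/2$, take the old match of $\nu_i$. If $e_i>\tau/2$, take a candidate within $\tau/4$ of $\nu_i$. If $\pi$ is masked, it is a witness by Claim 6(a).

Suppose that $\pi$ is unmasked, and hence confirmed. Keeping $\pi$ would settle $i$, so some kept neuron $\mu$ blocks it. The priority rule gives $s(\mu)\ge s(\pi)/4$, so $\mu$ satisfies (6).

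It remains to show that $\mu$ is masked. If it were not, it would be within $2\tau$ of a true neuron. By (6) and the separation of the true neurons, that neuron would be $\nu_i$. Both cases give a contradiction.

- If $e_i>\tau/2$, then $e_i^+\le2\tau\le4\tau[e_i]_\tau$, so $i$ is settled.
- If $e_i\le\tau/2$, then $\pi$ is old. Old neurons cannot block each other, so $\mu$ is not old. The priority rule gives $s(\mu)\ge4s(\pi)\ge2s(\nu_i)$, contrary to Claim 6(a).

*Step 6: the new potential.* By (6), witnesses of distinct indices have angle at least $3\theta/8$. By (6) and Claim 4, $p(\nu_i)\le24p(\mu)$ for the witness $\mu$ of $i$. So (3) bounds the total crossing probability of the unsettled true neurons by $24\cdot128\Pr[\mathcal E]$.

By Step 4 and $2\tau\le\gamma$, every spurious member of $S^+$ is masked. Their total is therefore at most $128\Pr[\mathcal E]$. Settled indices satisfy $[e_i^+]_{16\tau}\le[e_i]_\tau/4$. Using $p_{2t}\le2p_t$, we conclude that
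$$\Phi(S^+,2t,16\tau)\le2\Big(\frac\delta4+25\cdot128\cdot48\,\eta_0\Big)\le\delta .\qquad∎$$

### A.2 Proof of Theorem 3

(a) Let $g_0=0$, which is regular and has no neurons. It suffices to find a regular $g_1$, with at least one neuron, that is nonzero on a set of Gaussian measure at most $2\Delta$. The teacher then follows $g_1$ on half of this set and is zero elsewhere. Put $b=\sqrt{2\ln(1/s)}$, so that $L^2=1+b^2/2$.

Suppose first that $\theta\ge1/L$, and take $g_1(x)=|x_1-b|+(x_1-b)$. Its neuron has boundary mass $s$. It is nonzero on a set of measure
$$\Pr[x_1>b]\le s\min\Big\{\frac12,\frac1{b\sqrt{2\pi}}\Big\}\le\frac sL=\Delta .$$

Now suppose that $\theta<1/L$. Put $\ell_\pm(x)=(x_1-b)\cos\theta\pm x_2\sin\theta$ and
$$g_1=|\ell_+|+|\ell_-|-|\ell_++\ell_-| .$$
The three neurons have weight norms at least $1$, pairwise angles at least $\theta$, and boundary masses at least $s$. The function vanishes unless $\ell_+\ell_-<0$. By (2), this event has probability at most
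$$\frac{2\theta}\pi e^{-b^2\cos^2\theta/2}=\frac{2\theta s}{\pi}e^{b^2\sin^2\theta/2}\le\frac{2e}\pi\theta s\le2\Delta .$$

(b) Fix the algorithm's random seed, and suppose that it makes $Q<k(d+1)$ queries. Let $\mathbf a=(a_1,\dots,a_k)$ be a standard Gaussian vector. For each $\sigma\in\{\pm1\}^{Q\times k}$, simulate the algorithm by answering its $j$th query $x_j$ with
$$\langle a_0,\bar x_j\rangle+\sum_i\zeta_i\sigma_{ji}\langle a_i,\bar x_j\rangle .$$

These answers are adaptively chosen linear measurements of $\mathbf a$. By induction on the queries, the conditional law of $\mathbf a$ given the answers is a nondegenerate Gaussian on an affine subspace of dimension at least $k(d+1)-Q\ge1$. An output identifies the neurons correctly for only finitely many values of $\mathbf a$. Each simulation therefore succeeds with probability zero.

The real execution agrees with one of these finitely many simulations, so it succeeds only on a null set of $\mathbf a$. Fubini's theorem, applied over the random seed, completes the proof. ∎
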